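\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kh}{\mathbf{k}}
\newcommand{\eone}{\mathbf{e}_{1}}
\newcommand{\etwo}{\mathbf{e}_{2}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{On the Sharp Transition from Uniformization to Complementation for a Class of Hyperbolic Probability Negators}}
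\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the iterated negation of real and hyperbolic-valued probability distributions, on finite frames with at least three outcomes and for bounded densities on probability spaces. The generator $\varphi$ is assumed to have negative Schwarzian derivative, with $-\varphi/\varphi'$ concave. Exponential generators, powers of Yager's generator with exponent greater than one, and their products are included. We prove that one number, the multiplier $\lambda$ at the uniform distribution, separates two global regimes. Every distribution is uniformized if and only if $\lambda\le1$, also when the idempotent components are coupled by averaging. If $\lambda>1$ and the negator acts component-wise, every non-uniform component selects a threshold. The outcomes above it become asymptotically equiprobable, so do those below it, and negation exchanges the roles of the two groups. When the threshold level has measure zero, the iterates converge to a two-valued cycle on which negation is set complementation. For exponential and power generators on a finite frame, they converge to a cycle with at most three values.
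\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 60A05; 94A17; 39A30; 37E05; 30G35.

\section{Introduction}

The hyperbolic numbers form a commutative real algebra with two complementary idempotents and a compatible partial order. Probability measures with values in this algebra were axiomatized by Alpay, Luna-Elizarrar\'as and Shapiro \cite{Alpay}. Such a measure carries two real probabilistic components, one of which may vanish. The order makes it meaningful to ask for a transformation that turns likely outcomes into unlikely ones.

For real distributions, the study of such transformations began with Yager's negation $p_j\mapsto(1-p_j)/(n-1)$ \cite{Yager}. Batyrshin et al.\ \cite{BatyrshinGen} obtained further negators by applying a decreasing generator to each probability and normalizing. The exponential negation of Wu, Deng and Xiong \cite{WuDengXiong} is of this kind. The recurring questions are whether negation increases uncertainty and what remains of a distribution after many negations. They are well understood for affine negators \cite{BatyrshinInv,Klein,BrunoVaccaro}. For nonlinear generators, Klein \cite{Klein} pointed out the difficulty of obtaining analytical results and turned to simulation.

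Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{Source} introduced hyperbolic negators. For a class of generators dominated by that of Yager, they showed that a distribution majorizes its negation and that the iterates become uniform. Additional sufficient conditions, of Lipschitz type, are given in \cite{Sequel}. The last example of \cite{Source} shows numerically that the generator $(1-t)^5$ on four outcomes behaves differently. This leaves open where uniformization ends and what replaces it. The same paper asks for other monotone uncertainty measures and for a theory beyond finite frames.

The aim of this work is to answer these questions for the generators $\varphi$ that have negative Schwarzian derivative and for which $-\varphi/\varphi'$ is concave. We call them strictly regular. They form a class closed under products, which contains $e^{-\beta t}$ for $\beta>0$ and $(1-t)^d$ for real $d>1$. We work on frames with $n\ge3$ outcomes and with bounded densities on general probability spaces. Let $-\lambda$ be the eigenvalue of the linearized real negator at the uniform distribution. Theorem~\ref{thm:threshold} shows that all distributions are uniformized exactly when $\lambda\le1$, even if the two idempotent components are averaged before the generator is applied. In this range we exhibit an uncertainty measure that increases at each step. By comparison, majorization can hold for all distributions only if $\lambda\le1/(n-1)$.

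The main result, Theorem~\ref{thm:crisp}, describes the range $\lambda>1$ for real, and hence for component-wise, negators. There repeated negation turns every non-uniform distribution into an event. The outcomes are split by a threshold, the differences on each side of it disappear, and the two sides stay apart. Only outcomes lying exactly at the threshold can remain undecided. Up to an error proportional to their mass, the iterates approach a pair of two-valued distributions on which negation acts as complementation. For exponential and power generators on a finite frame, Theorem~\ref{thm:exact} adds exact convergence to a cycle. In particular, this explains the last example of \cite{Source}.

Several of the tools have a history. For interval maps, the passage from local to global stability under a negative Schwarzian derivative is due to Allwright \cite{Allwright} and Singer \cite{Singer}. Comparison with M\"obius maps appears in \cite{Cull,Liz}, and the monotonicity of cross-ratios is classical \cite{deMelo}. A negator couples arbitrarily many coordinates through its normalization, and the Schwarzian condition alone is then insufficient (Example~\ref{ex:hypotheses}).

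For integer $d$, the real negator generated by $(1-\theta t)^d$ is the homogeneous tree recursion of the antiferromagnetic Potts model. Its points of period two were studied by Brightwell and Winkler \cite{BW} and by Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV}, who located the threshold for their existence and reduced their analysis to vectors with at most three values. The recent uniqueness theorem of Wu, Xu and Yang \cite{WuXuYang}, which also allows arbitrary boundary conditions, implies uniformization for these generators when $\lambda\le1$, apart from one boundary case. That special case of Theorem~\ref{thm:threshold} is therefore not new. A contraction criterion for exponential maps is given in \cite{Wang}. The closest analogues of Theorem~\ref{thm:crisp} concern mass-conserving bistable differential equations \cite{BallSengul,Hilhorst,ParkPego}, where order preservation and Helly's theorem are also used and level sets of positive mass also play a special role. Those equations are gradient flows. We know no energy for a general strictly regular negator, and we replace it by a contraction of reciprocal gaps and a no-return argument for the threshold.

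The paper is arranged as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:regular} introduces regular generators. Section~\ref{sec:uniform} determines the range of uniformization, and Section~\ref{sec:crisp} describes the behavior beyond it.

\section{Hyperbolic-valued probability densities}
\label{sec:setting}

This section recalls the framework of \cite{Source} and restates it in terms of densities, so that finite and infinite spaces can be treated together.

\subsection{Hyperbolic numbers}

Let $\D=\{a+\kh b\mid a,b\in\R\}$ with $\kh^2=1$, and put $\eone=(1+\kh)/2$ and $\etwo=(1-\kh)/2$. Each $z\in\D$ is written uniquely as $z=z^{(1)}\eone+z^{(2)}\etwo$. Sums, products and the order $\preceq_{\D}$ are computed separately in these two coordinates, and the conjugate $\bar z=z^{(2)}\eone+z^{(1)}\etwo$ exchanges them. For a real interval $X$ we write $X_{\D}=X\eone+X\etwo$. A real function $\varphi$ on $X$ acts on $X_\D$ by $\varphi(z)=\varphi(z^{(1)})\eone+\varphi(z^{(2)})\etwo$.

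\subsection{Densities and generated negators}

We consider a probability space $(\Omega,\mu)$ and an interval $X$ in one of two settings.
\begin{itemize}
\item[(F)] $\Omega$ has $n\ge3$ points, $\mu$ is uniform, and $X=[0,n]$.
\item[(M)] $(\Omega,\mu)$ is any probability space having an event of measure strictly between $0$ and $1$, and $X=[0,\infty)$.
\end{itemize}
Write $\mean f=\int f\,d\mu$. Functions are identified almost everywhere, and $\inf f$ and $\sup f$ are essential bounds.

\begin{definition}
A density is a bounded measurable function $f\ge0$ with $\mean f=1$. A hyperbolic-valued density is a function $F=f^{(1)}\eone+f^{(2)}\etwo\neq0$ in which each $f^{(\ell)}$ is either a density or zero. The component is called active in the first case. The mass of $F$ is $s(F)=\mean F\in\{1,\eone,\etwo\}$, and the uniform density associated with $F$ is the constant $s(F)$.
\end{definition}

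\begin{definition}
Let $\Phi=\Phi^{(1)}\eone+\Phi^{(2)}\etwo$ be continuous and order-reversing on $X_\D$, with non-negative components. The negator generated by $\Phi$ keeps inactive components equal to zero and is given on active components by
\[
\Neg_\Phi(F)^{(\ell)}=\frac{\Phi^{(\ell)}(F)}{\mean{\Phi^{(\ell)}(F)}}.
\]
Likewise, a decreasing function $\varphi\ge0$ on $X$ generates the real negator $\Neg f=\varphi(f)/\mean{\varphi(f)}$.
\end{definition}

The denominators are positive for all generators used below. In setting (F), a distribution $P$ corresponds to the density $nP$, and a generator $\psi$ on $[0,1]$ corresponds to $\varphi(x)=\psi(x/n)$. With this identification, $\Neg_\Phi$ is the generated negator of \cite{Source}. The \emph{multiplier} of $\varphi$ is
\[
\lambda=-\frac{\varphi'(1)}{\varphi(1)},
\qquad\text{which equals}\quad
-\frac{\psi'(1/n)}{n\,\psi(1/n)}\quad\text{in setting (F).}
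\]
If $v$ is bounded and $\mean v=0$, then $\Neg(1+\varepsilon v)=1-\lambda\varepsilon v+o(\varepsilon)$.

\begin{remark}
In setting (F), take $v=(1-n,1,\ldots,1)$ and $\varepsilon>0$. The largest value of $1+\varepsilon v$ is $1+\varepsilon$, while that of its negation is $1+\lambda(n-1)\varepsilon+o(\varepsilon)$. Hence every distribution can majorize its negation only if $\lambda\le1/(n-1)$.
\end{remark}

\section{Regular generators and structural properties}
\label{sec:regular}

The class of generators that we study is defined by two differential inequalities.

\begin{definition}
Let $\varphi$ be continuous on $X$. Assume that, in the interior of $X$, it is of class $C^3$ with $\varphi>0$ and $\varphi'<0$, and put $r=-\varphi/\varphi'$. We say that $\varphi$ is regular if
\begin{equation}\label{eq:regular}
0\le-2rr''\le1-(r')^2
\end{equation}
in the interior of $X$, and strictly regular if the second inequality is everywhere strict.
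\end{definition}

These conditions are unchanged if $\varphi$ or its variable is multiplied by a positive constant. They can therefore be checked on $\psi$ in setting (F), and we may assume that $\varphi(1)=1$. We do so from now on. Differentiating $\varphi'=-\varphi/r$ gives
\begin{equation}\label{eq:schwarzian}
\varphi''=\frac{(1+r')\varphi}{r^2},
\qquad
S\varphi:=\frac{\varphi'''}{\varphi'}-\frac32\Bigl(\frac{\varphi''}{\varphi'}\Bigr)^2
=\frac{(r')^2-2rr''-1}{2r^2}.
\end{equation}
Thus $\varphi$ is regular exactly when $r$ is concave and the Schwarzian derivative satisfies $S\varphi\le0$. Strict regularity adds $S\varphi<0$. By \eqref{eq:regular}, $|r'|\le1$, with strict inequality in the strictly regular case. In particular, regular generators are convex.

The next result provides a large supply of them.

\begin{proposition}\label{prop:products}
If $\varphi$ is regular and $d>1$, then $\varphi^d$ is strictly regular. If $\varphi_1$ and $\varphi_2$ are regular, so is $\varphi_1\varphi_2$. The product is strictly regular if one factor is, or if $r_1'r_2'>-1$ everywhere, where $r_i=-\varphi_i/\varphi_i'$.
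\end{proposition}

\begin{proof}
Passing to $\varphi^d$ replaces $r$ by $r/d$, and so divides $(r')^2-2rr''\in[0,1]$ by $d^2$.

For the product we have $r=r_1r_2/(r_1+r_2)$. This is concave, because $(x,y)\mapsto xy/(x+y)$ is concave and increasing on $(0,\infty)^2$. Put $h=1/r$ and
\[
\Xi(\varphi)=h^3\bigl(1-(r')^2+2rr''\bigr)=h^3+\frac{3(h')^2}{h}-2h''.
\]
The function $h$ is additive under products, and $h_i'=-r_i'h_i^2$. Therefore
\[
\Xi(\varphi_1\varphi_2)-\Xi(\varphi_1)-\Xi(\varphi_2)
=\frac{3h_1h_2}{h_1+h_2}\Bigl[(h_1+h_2)^2-(r_1'h_1-r_2'h_2)^2\Bigr].
\]
Since $|r_i'|\le1$, the bracket is non-negative, and it vanishes only where $r_1'r_2'=-1$.
\end{proof}

\begin{example}
For $e^{-\beta t}$, $1-\theta t$ and $(1+\eta t)^{-1}$, the function $r$ is affine, with slope $0$, $-1$ and $1$, respectively. Hence every non-constant finite product
\[
\psi(t)=e^{-\beta t}\prod_i(1-\theta_it)^{d_i}\prod_j(1+\eta_jt)^{-c_j},
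\qquad \beta\ge0,\quad 0<\theta_i\le1,\quad \eta_j>0,\quad d_i,c_j\ge1,
\]
is regular on $[0,1]$. It is strictly regular unless it is a M\"obius function. If the factors $1-\theta_it$ are absent, the same holds on $[0,\infty)$.
\end{example}

We shall need the following classical consequences of the Schwarzian condition; see \cite{deMelo}. For a strictly monotone quadruple, put
\[
K(x_1,x_2,x_3,x_4)=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_2)(x_4-x_1)}.
\]

\begin{proposition}\label{prop:cross}
If $\varphi$ is regular, then $y=|\varphi'|^{-1/2}$ is convex and, for distinct interior points $a,b$,
\begin{equation}\label{eq:twopoint}
\varphi'(a)\varphi'(b)\le\Bigl(\frac{\varphi(b)-\varphi(a)}{b-a}\Bigr)^2.
\end{equation}
If $\varphi$ is strictly regular, then $y''>0$, inequality \eqref{eq:twopoint} is strict, and applying $\varphi$ to a strictly monotone quadruple of interior points strictly decreases $K$.
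\end{proposition}

\begin{proof}
We have $y''=-\frac12yS\varphi$. For $a<b$, bounding $y$ above by its chord gives
\[
\varphi(a)-\varphi(b)=\int_a^b\frac{dx}{y(x)^2}\ge\frac{b-a}{y(a)y(b)},
\]
strictly if $y''>0$. This is \eqref{eq:twopoint}. The last assertion follows from the strict form of \eqref{eq:twopoint} by a change of variables in
\[
\log\bigl(1+K(x_1,x_2,x_3,x_4)\bigr)=\int_{x_1}^{x_2}\!\int_{x_3}^{x_4}\frac{db\,da}{(b-a)^2}.\qedhere
\]
\end{proof}

After two negations, all densities stay away from the endpoints of $X$.

\begin{proposition}\label{prop:interval}
Let $\varphi$ be regular. Then $1\le\mean{\varphi(f)}\le\varphi(0)$ for every density $f$. Moreover, there is an interval $I=[a_0,b_0]$ in the interior of $X$, with $a_0<1<b_0$, such that $\Neg f\le b_0$ for every $f$, and $\Neg f\ge a_0$ whenever $f\le b_0$. In particular, $\Neg^mf$ takes values in $I$ for $m\ge2$, and $\Neg$ preserves the densities with values in $I$.
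\end{proposition}

\begin{proof}
The first assertion follows from Jensen's inequality and monotonicity. In setting (M), take $b_0=\varphi(0)$. In setting (F), at most one outcome has $f>n/2$. Since $n\ge3$, for each outcome there is another one with $f\le n/2$, so we may take
\[
b_0=\frac{n\varphi(0)}{\varphi(0)+\varphi(n/2)}\in(1,n).
\]
In both settings, $a_0=\varphi(b_0)/\varphi(0)$ has the required property.
\end{proof}

This interval $I$ is fixed for the rest of the paper. Unless otherwise stated, $c$ and $C$ denote positive constants, possibly changing from line to line, that depend only on $\varphi$ and its domain. In setting (M) they do not depend on the probability space.

\section{Uncertainty increase and the uniformization threshold}
\label{sec:uniform}

We first construct a quantity that is monotone under negation whenever the uniform density is not linearly unstable. Let $\varphi$ be regular with $\lambda<1$, or strictly regular with $\lambda\le1$. By \eqref{eq:schwarzian},
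\[
\kappa:=\frac{\varphi''(1)}{2\lambda}=\lambda\,\frac{1+r'(1)}2\in[0,1).
\]
For a density $f$, define
\[
W(f)=\frac{\sup f-\inf f}{1-\kappa+\kappa\inf f}.
\]
Then $\norm{f-1}_\infty\le W(f)$. The sublevel sets of $W$ are convex, because $\sup f$ is convex and $\inf f$ is concave in $f$. Moreover, $W$ increases with $\sup f$ and decreases with $\inf f$. Thus, on a finite frame, $-W$ is a Schur-concave uncertainty measure whose only maximum is the uniform distribution.

\begin{theorem}\label{thm:W}
Let $\varphi$ be regular with $\lambda<1$, or strictly regular with $\lambda\le1$. Then
\begin{equation}\label{eq:W1}
W(\Neg f)\le\lambda\,W(f)
\end{equation}
for every density $f$. If $\varphi$ is strictly regular and $f$ takes values in $I$, then also
\begin{equation}\label{eq:W2}
W(\Neg f)\le\frac{W(f)}{\sqrt{1+cW(f)^2}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $u(x)=1+\kappa(x-1)$, which is positive on $X$. The tangent at $1$ to the convex function $y=|\varphi'|^{-1/2}$ is $\lambda^{-1/2}u$. Hence $|\varphi'|\le\lambda/u^2$, and integration gives
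\begin{equation}\label{eq:envelope}
\varphi(a)-\varphi(b)\le\lambda\,\frac{b-a}{u(a)u(b)},\qquad a,b\in X,\quad a\le b.
\end{equation}
Now let $a=\inf f$, $b=\sup f$ and $Z=\mean{\varphi(f)}$, so that $a\le1\le b$ and $Z\ge1$. Applying \eqref{eq:envelope} to the pair $1,b$ and using $\lambda\le1$, we get
\[
u(\varphi(b))=1-\kappa\bigl(1-\varphi(b)\bigr)\ge1-\frac{\kappa(b-1)}{u(b)}=\frac1{u(b)}.
\]
The extreme values of $\Neg f$ are $\varphi(b)/Z$ and $\varphi(a)/Z$. Therefore
\begin{equation}\label{eq:Wstep}
W(\Neg f)=\frac{\varphi(a)-\varphi(b)}{(1-\kappa)Z+\kappa\varphi(b)}
\le\frac{\varphi(a)-\varphi(b)}{u(\varphi(b))}
\le u(b)\bigl(\varphi(a)-\varphi(b)\bigr).
\end{equation}
Since $W(f)=(b-a)/u(a)$, inequality \eqref{eq:W1} follows from \eqref{eq:envelope}.

If $\varphi$ is strictly regular, then $y''\ge c$ on $I$, and the tangent bound improves to
\[
|\varphi'(x)|\le\frac{\lambda}{u(x)^2}-c(x-1)^2,\qquad x\in I.
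\]
We have $\int_a^b(x-1)^2dx\ge(b-a)^3/12$ and $b-a\ge(1-\kappa)W(f)$. Thus \eqref{eq:Wstep} gives $W(\Neg f)\le W(f)(1-cW(f)^2)$. This implies \eqref{eq:W2}, because $1-v\le(1+v)^{-1/2}$ for $v\ge0$.
\end{proof}

When $\lambda>1$, no non-uniform density comes close to uniformization. On an infinite space this needs an argument, since the mass that deviates from $1$ could conceivably become smaller and smaller.

\begin{proposition}\label{prop:persistence}
Let $\varphi$ be regular with $\lambda>1$, and let $f$ be a non-constant density. There is $\gamma>0$, depending on $f$, such that $\norm{\Neg^mf-1}_1\ge\gamma$ for all $m\ge0$.
\end{proposition}

\begin{proof}
Since $\varphi$ is injective, all iterates are non-constant. We may therefore assume that $f$ takes values in $I$. Choose $\lambda'>1$ and $U=[1-\eta,1+\eta]\subset I$, with $\eta>0$, such that $|\varphi'|\ge\lambda'$ on $U$. Then $|\varphi-1|\ge\lambda'\eta$ outside $U$. Hence there is $\varepsilon>0$ such that, for $1\le Z\le1+\varepsilon$, the map $\varphi/Z$ does not decrease distances on $U$ and sends $I\setminus U$ outside $U$.

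Put $\rho(x,x')=|x-x'|$ if $x,x'\in U$, and $\rho(x,x')=2\eta$ otherwise. The preceding maps do not decrease $\rho$. For a density $g$ with values in $I$, define
\[
\Gamma(g)=\iint|g(\omega)-g(\omega')|\,d\mu\,d\mu,
\qquad
\widetilde\Gamma(g)=\iint\rho\bigl(g(\omega),g(\omega')\bigr)\,d\mu\,d\mu.
\]
Then $\norm{g-1}_1\le\Gamma(g)\le2\norm{g-1}_1$ and
\[
c\,\Gamma(g)\le\widetilde\Gamma(g)\le\Gamma(g)+4\eta\,\mu(g\notin U)\le5\,\Gamma(g).
\]
Since $0\le\mean{\varphi(g)}-1\le C\,\Gamma(g)$, there is $\gamma_0>0$ such that $\Gamma(g)\le\gamma_0$ implies $\widetilde\Gamma(\Neg g)\ge\widetilde\Gamma(g)$. If instead $\Gamma(g)>\gamma_0$, then $\widetilde\Gamma(\Neg g)\ge c\gamma_0$, because $|\varphi'|$ is bounded below on $I$. By induction,
\[
\widetilde\Gamma(\Neg^mf)\ge\min\{\widetilde\Gamma(f),c\gamma_0\}>0
\]
for all $m$, and the assertion follows.
\end{proof}

We can now identify the range of uniformization for hyperbolic negators. The parameter $\vartheta$ below allows an arbitrary averaging of the two components, and $\vartheta=1$ gives the component-wise negator.

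\begin{theorem}\label{thm:threshold}
In setting \textup{(F)} or \textup{(M)}, let $\varphi$ be strictly regular, let $\vartheta\in[0,1]_\D$, and put
\[
\Phi(z)=\varphi\bigl(\vartheta z+(1-\vartheta)\bar z\bigr).
\]
Then $\Neg_\Phi^m(F)\to s(F)$ in $L^1$ for every hyperbolic-valued density $F$ if and only if $\lambda\le1$. In that case,
\[
\norm{\Neg_\Phi^m(F)^{(\ell)}-s(F)^{(\ell)}}_\infty\le C\min\{\lambda^m,m^{-1/2}\},
\qquad m\ge2,\quad\ell=1,2,
\]
where $C$ depends only on $\varphi$ and $\vartheta$.
\end{theorem}

\begin{proof}
If both components of $F$ equal $f$, then both components of $\Neg_\Phi^m(F)$ equal $\Neg^mf$. Thus $\lambda\le1$ is necessary, by Proposition~\ref{prop:persistence}.

Suppose that $\lambda\le1$ and $s(F)=1$. Each component of $\Neg_\Phi(F)$ is the image under $\Neg$ of a convex combination of $f^{(1)}$ and $f^{(2)}$. By Proposition~\ref{prop:interval}, both components of $\Neg_\Phi^m(F)$ take values in $I$ for $m\ge2$. Let $W_m$ be the larger of their two values of $W$. Then $W_2\le C$. Since the sublevel sets of $W$ are convex and the right-hand side of \eqref{eq:W2} increases with $W(f)$, Theorem~\ref{thm:W} gives
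\[
W_{m+1}\le\lambda W_m,
\qquad
W_{m+1}\le\frac{W_m}{\sqrt{1+cW_m^2}},
\qquad m\ge2.
\]
The second inequality says that $W_m^{-2}$ grows by at least $c$ at each step. This proves the estimate for $s(F)=1$, and in particular for real negators.

If $s(F)=\mathbf e_\ell$, the active component evolves under the real negator generated by $x\mapsto\varphi(vx)$, where $v=\vartheta^{(\ell)}$. For $v=0$ it is uniform after one step. For $v>0$ this generator is strictly regular, with multiplier $v/r(v)$. Since $r$ is positive and concave, $r(v)\ge vr(1)$. The multiplier is therefore at most $\lambda$, and the real case applies.
\end{proof}

The same number decides whether negation can be regarded as increasing uncertainty in any continuous sense.

\begin{corollary}
In setting \textup{(F)}, let $\varphi$ be strictly regular. There is a continuous function $H$ on the set of densities, maximal only at the uniform density and satisfying $H(\Neg f)\ge H(f)$ for all $f$, if and only if $\lambda\le1$.
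\end{corollary}

\begin{proof}
For $\lambda\le1$, take $H=-W$. For $\lambda>1$, there is an open neighborhood $V$ of the uniform density on which $\Neg$ multiplies $\sup f-\inf f$ by at least $(1+\lambda)/2$. Every non-constant orbit therefore leaves $V$. If $H$ is continuous and maximal only at the uniform density, and $f\ne1$ is close enough to $1$, then $H(f)$ exceeds the maximum of $H$ outside $V$. Hence $H$ decreases somewhere along the orbit of $f$.
\end{proof}

\section{Crisp limits and complementation beyond the threshold}
\label{sec:crisp}

We now turn to the range $\lambda>1$. We begin with the densities that describe a single event, and then show how every other density is drawn toward them.

Let $E$ be an event with $w=\mu(E)\in(0,1)$. The densities that are constant on $E$ and on $E^c$ have the form $g_t=1+t(\mathbf 1_E-w)$. The values of $g_t$ are
\[
A=1-wt\quad\text{on }E^c,\qquad B=1+(1-w)t\quad\text{on }E,
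\]
so that $t=B-A$ is the signed gap. We have $\Neg g_t=g_{R(t)}$, where
\[
R(t)=\frac{\varphi(B)-\varphi(A)}{Z},\qquad Z=(1-w)\varphi(A)+w\varphi(B).
\]
Let $D$ be the compact interval of those $t$ for which $A,B\in I$. The map $R$ sends $D$ into itself and reverses signs. The key fact is that it contracts the reciprocal of the gap.

\begin{proposition}\label{prop:cycles}
Let $\varphi$ be strictly regular with $\lambda>1$. For nonzero $t,t'\in D$ of the same sign,
\begin{equation}\label{eq:contraction}
\Bigl|\frac1{R(t)}-\frac1{R(t')}\Bigr|\le\frac1\lambda\,\Bigl|\frac1t-\frac1{t'}\Bigr|.
\end{equation}
There is a unique density $\chi_E=g_{t_+}$ with $t_+>0$ and $\Neg^2\chi_E=\chi_E$, and
\[
\Neg\chi_E=\chi_{E^c}.
\]
Moreover, put $t_-=R(t_+)$, and let $A_\pm,B_\pm,Z_\pm$ correspond to $t_\pm$. Then at least one of the positive numbers
\[
\sigma_A=\frac{\varphi'(A_+)\varphi'(A_-)}{Z_+Z_-},
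\qquad
\sigma_B=\frac{\varphi'(B_+)\varphi'(B_-)}{Z_+Z_-}
\]
is smaller than $1$.
\end{proposition}

\begin{proof}
Differentiation gives
\[
Z^2R'(t)=(1-w)\varphi(A)\varphi'(B)+w\varphi(B)\varphi'(A)
=-\varphi'(A)\varphi'(B)\bigl[(1-w)r(A)+wr(B)\bigr].
\]
Since $r$ is concave and $(1-w)A+wB=1$, the bracket is at most $r(1)=1/\lambda$. By \eqref{eq:twopoint},
\[
\Bigl|\frac{d(1/R)}{d(1/t)}\Bigr|=\frac{t^2|R'(t)|}{R(t)^2}
\le\frac1\lambda\,\frac{\varphi'(A)\varphi'(B)(B-A)^2}{(\varphi(B)-\varphi(A))^2}\le\frac1\lambda.
\]
This proves \eqref{eq:contraction}. In the coordinate $1/t$, the positive part of $D$ is a closed half-line. By Banach's theorem, $R\circ R$ has a unique fixed point $t_+$ there. Every density fixed by $\Neg^2$ takes values in $I$, so $\chi_E$ is unique. The density $\Neg\chi_E$ is fixed by $\Neg^2$ and is larger on $E^c$, hence it equals $\chi_{E^c}$.

Finally, the strict form of \eqref{eq:twopoint} gives
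\[
\sigma_A\sigma_B<\Bigl(\frac{R(t_+)}{t_+}\Bigr)^2\Bigl(\frac{R(t_-)}{t_-}\Bigr)^2=1.\qedhere
\]
\end{proof}

\begin{definition}
We call $\chi_E$ the crisp density of the event $E$.
\end{definition}

For the next two propositions, let $\varphi$ be strictly regular with $\lambda>1$, and fix a non-constant density $f$ with values in $I$. Put
\[
f_m=\Neg^mf,\qquad Z_m=\mean{\varphi(f_m)},\qquad J=[a,b]=[\inf f,\sup f].
\]
Define $T_m:J\to I$ by $T_0(x)=x$ and $T_{m+1}=\varphi(T_m)/Z_m$, so that $f_m=T_m(f)$. The map $T_m$ is strictly increasing for even $m$ and strictly decreasing for odd $m$. The numbers
\[
A_m=T_m(a),\qquad B_m=T_m(b)
\]
are the two extreme values of $f_m$. By Proposition~\ref{prop:persistence}, $|B_m-A_m|\ge\gamma$. The normalized profile
\[
G_m(x)=\frac{T_m(x)-A_m}{B_m-A_m}
\]
increases continuously from $0$ to $1$ on $J$. Let $\tau_m$ be the point at which $G_m=1/2$. We first show that the profile concentrates around this point.

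\begin{proposition}\label{prop:front}
For every $\delta>0$, as $m\to\infty$,
\[
\sup_{x\in J,\ x\le\tau_m-\delta}G_m(x)\to0,
\qquad
\sup_{x\in J,\ x\ge\tau_m+\delta}\bigl(1-G_m(x)\bigr)\to0,
\]
where an empty supremum is zero. Moreover, $\tau_{m+1}-\tau_m\to0$.
\end{proposition}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the assertions hold. By Helly's selection theorem, we may pass to one along which $T_m$ converges at every point of $J$ to a monotone function $T$. Note that $|T(b)-T(a)|\ge\gamma$.

Fix $x_1<x_2<x_3<x_4$ in $J$, and put $K_m=K(T_m(x_1),\ldots,T_m(x_4))$. Since $K$ is invariant under scaling, Proposition~\ref{prop:cross} shows that the full sequence $K_m$ decreases to a finite limit $K_\infty$. If the four values $T(x_i)$ were distinct, the limits of $K_m$ and $K_{m+1}$ along the subsequence would give
\[
K\bigl(T(x_1),\ldots,T(x_4)\bigr)=K_\infty=K\bigl(\varphi(T(x_1)),\ldots,\varphi(T(x_4))\bigr),
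\]
contrary to the same proposition. Thus $T$ takes at most three values.

If a value strictly between $T(a)$ and $T(b)$ were taken at two points $x_2<x_3$, then $K_m$ would be unbounded for the quadruple $a,x_2,x_3,b$. So such a value is taken at most once. Consequently, there is $\tau^*\in J$ such that $T=T(a)$ on $[a,\tau^*)$ and $T=T(b)$ on $(\tau^*,b]$. Along the subsequence, $G_m$ tends to $0$ on the first interval and to $1$ on the second. Hence $\tau_m\to\tau^*$, and the first two assertions follow by monotonicity.

Since $|\varphi'|$ is bounded above and below on $I$, we have $G_{m+1}\le CG_m$ and $1-G_{m+1}\le C(1-G_m)$. Therefore $\tau_{m+1}\to\tau^*$ along the subsequence as well.
\end{proof}

The point $\tau_m$ could still drift back and forth, so that outcomes would change sides infinitely often. This is excluded because, on each crisp cycle, one of the two levels attracts nearby values.

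\begin{proposition}\label{prop:noreturn}
The sequence $\tau_m$ converges.
\end{proposition}

\begin{proof}
Suppose not. Choose $x^*$ with
\[
\liminf\tau_m<x^*<\limsup\tau_m,\qquad\mu(f=x^*)=0.
\]
Since $\tau_{m+1}-\tau_m\to0$, the same strict inequalities hold along even $m$. As $a<x^*<b$, the event $E=\{f>x^*\}$ satisfies $0<\mu(E)<1$. We use the notation of Proposition~\ref{prop:cycles} for this event.

We claim that if $m_k\to\infty$ are even and $\tau_{m_k}\to x^*$, then
\begin{equation}\label{eq:shadow}
(A_{m_k},B_{m_k},Z_{m_k},Z_{m_k+1})\to(A_+,B_+,Z_+,Z_-).
\end{equation}
Given any subsequence, a diagonal argument provides a further one along which $A_{m_k-2j}$ and $B_{m_k-2j}$ converge for every fixed $j\ge0$. We also have $\tau_{m_k-2j}\to x^*$. By Proposition~\ref{prop:front}, $f_{m_k-2j}$ converges almost everywhere to a density $g_{t_j}$ with $t_j\in D$ and $t_j\ge\gamma$. Dominated convergence gives $t_j=R(R(t_{j+1}))$. By \eqref{eq:contraction},
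\[
\Bigl|\frac1{t_0}-\frac1{t_+}\Bigr|\le\lambda^{-2j}\Bigl(\frac1\gamma+\frac1{t_+}\Bigr)\qquad\text{for all }j.
\]
Hence $t_0=t_+$, and \eqref{eq:shadow} follows.

Assume first that $\sigma_A<1$. We have $T_{m+2}=Q_m\circ T_m$, where
\[
Q_m(x)=\frac{\varphi(\varphi(x)/Z_m)}{Z_{m+1}},
\qquad
Q_m'(x)=\frac{\varphi'(x)\,\varphi'(\varphi(x)/Z_m)}{Z_mZ_{m+1}}.
\]
The last expression is continuous in $(x,Z_m,Z_{m+1})$ and equals $\sigma_A$ at $(A_+,Z_+,Z_-)$. By \eqref{eq:shadow}, there are $\varepsilon\in(0,\gamma/2)$ and $\delta>0$ such that
\begin{equation}\label{eq:trap}
0<Q_m'\le1\ \text{ on }[A_m,A_m+\varepsilon]
\quad\text{for all large even $m$ with }|\tau_m-x^*|\le\delta.
\end{equation}
For even $m$, put $d_m=T_m(x^*)-A_m>0$. Suppose that $m$ is large and $d_m\le\varepsilon$. Then $G_m(x^*)<1/2$, so $\tau_m>x^*$. If $\tau_m\le x^*+\delta$, then \eqref{eq:trap} gives $d_{m+2}\le d_m\le\varepsilon$. If $\tau_m>x^*+\delta$, then $\tau_{m+2}>x^*+\delta/2$, and Proposition~\ref{prop:front} again gives $d_{m+2}\le\varepsilon$.

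Since $\limsup\tau_{2m}>x^*$, Proposition~\ref{prop:front} shows that $d_m\le\varepsilon$ for arbitrarily large even $m$. By induction this holds for all large even $m$. Then $\tau_m>x^*$ for all such $m$, which contradicts $\liminf\tau_{2m}<x^*$.

If $\sigma_B<1$, the same argument with $d_m=B_m-T_m(x^*)$ and the interval $[B_m-\varepsilon,B_m]$ gives $\tau_m<x^*$ for all large even $m$. This is again a contradiction. By Proposition~\ref{prop:cycles}, there is no other case.
\end{proof}

We are ready to state the main result.

\begin{theorem}\label{thm:crisp}
In setting \textup{(F)} or \textup{(M)}, let $\varphi$ be strictly regular with $\lambda>1$, and let $f$ be a non-constant density. Let $(A_m,B_m)$ be $(\inf\Neg^mf,\sup\Neg^mf)$ for even $m$ and the reversed pair for odd $m$. There is a threshold $\tau\in[\inf f,\sup f]$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
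\item One has $\inf_m|B_m-A_m|>0$, and
\[
\Neg^mf-A_m\to0\ \text{ on }\{f<\tau\},
\qquad
\Neg^mf-B_m\to0\ \text{ on }\{f>\tau\}.
\]
The convergence is uniform where $|f-\tau|\ge\delta$, for each $\delta>0$.

\item One of the events $E=\{f>\tau\}$, $E=\{f\ge\tau\}$ satisfies $0<\mu(E)<1$ and
\[
\limsup_{m\to\infty}\Bigl(\norm{\Neg^{2m}f-\chi_E}_1+\norm{\Neg^{2m+1}f-\chi_{E^c}}_1\Bigr)\le C\,\mu(f=\tau),
\]
where $C$ depends only on $\varphi$.
\end{enumerate}
In particular, if all level sets of $f$ have measure zero, then $\Neg^{2m}f\to\chi_E$ and $\Neg^{2m+1}f\to\chi_{E^c}$ in $L^1$.
\end{theorem}

\begin{proof}
The density $\Neg^2f$ is a continuous strictly increasing function of $f$, so a threshold for it determines one for $f$. We may therefore assume that $f$ takes values in $I$. Put $\tau=\lim\tau_m$. Assertion (i) follows from Propositions~\ref{prop:persistence}, \ref{prop:front} and \ref{prop:noreturn}.

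For (ii), write $\nu=\mu(f=\tau)$. If $\tau$ is an endpoint of $J$, then $\nu>0$, since otherwise (i) would give $\norm{f_m-1}_1\to0$. Take $E=\{f>\tau\}$ if $\tau=a$, and $E=\{f\ge\tau\}$ if $\tau=b$. Then $0<\mu(E)<1$, and
\begin{equation}\label{eq:blocks}
f_m-\bigl(A_m\mathbf 1_{E^c}+B_m\mathbf 1_E\bigr)\to0
\end{equation}
almost everywhere.

If $a<\tau<b$, both $\{f<\tau\}$ and $\{f>\tau\}$ have positive measure. Choose $E$ by attaching $\{f=\tau\}$ to the heavier of them. The estimate is trivial for $\nu>1/3$, so suppose that $\nu\le1/3$. The heavier side has measure at least $1/3$. Hence \eqref{eq:blocks} holds outside a set of measure $\nu$, which lies in one of the blocks $E,E^c$ and has conditional measure at most $\min\{1/2,3\nu\}$ there.

In both cases, let $g_{t_m}$ be the conditional expectation of $f_m$ with respect to the partition $\{E,E^c\}$, so that $t_m\in D$. Let $v_m$ be the sum of the two conditional variances, and put $\Delta_m=|B_m-A_m|\ge\gamma$. By bounded convergence,
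\begin{equation}\label{eq:three}
(-1)^mt_m\ge\tfrac12\Delta_m-o(1),\qquad
v_m\le3\nu\Delta_m^2+o(1),\qquad
\norm{f_m-g_{t_m}}_1\le C\nu+o(1).
\end{equation}
By Taylor's formula, the mean of $\varphi(f_m)$ on each block differs from the value of $\varphi(g_{t_m})$ there by at most $Cv_m$. Consequently,
\[
|t_{m+1}-R(t_m)|\le Cv_m\le C\nu\Delta_m^2+o(1).
\]
We have $\Delta_{m+1}\ge c\Delta_m$ and $|R(t)|\ge c|t|$ on $D$. So, for large $m$, both $t_{m+1}$ and $R(t_m)$ have modulus at least $c\Delta_m$, and
\[
\Bigl|\frac1{t_{m+1}}-\frac1{R(t_m)}\Bigr|\le C\nu+o(1).
\]
Put $e_m=|1/t_m-1/t_\pm|$, with the sign $+$ for even $m$ and $-$ for odd $m$. By \eqref{eq:contraction},
\[
e_{m+1}\le\frac{e_m}\lambda+C\nu+o(1).
\]
Since $\lambda>1$, it follows that $\limsup e_m\le C\nu$. Finally, $|t_m-t_\pm|\le(b_0-a_0)^2e_m$. Together with the last estimate in \eqref{eq:three}, this proves (ii).
\end{proof}

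\begin{remark}
On a finite frame, a distribution without ties has at most one outcome at the threshold. By (i), all other outcomes merge into at most two levels. Moreover, let $\varphi$ be a fixed generator on $[0,\infty)$ as in the theorem, and apply setting (M) to the uniform measure on $n$ points. For such distributions, the error in (ii) is then at most $C/n$, with $C$ independent of $n$.
\end{remark}

For the two principal families of generators, the undecided level converges too. The proof uses an energy that is known from the power method for matrix norms \cite{Boyd,GSV}, together with the standard convergence argument based on the \L ojasiewicz inequality \cite{Absil}. That inequality states that, if $\LL$ is real-analytic near $x_0$, there are $\varrho\in(0,1)$ and $C>0$ such that $|\LL-\LL(x_0)|^\varrho\le C|\nabla\LL|$ near $x_0$.

\begin{theorem}\label{thm:exact}
Let $n\ge3$, and let $\psi(t)=e^{-\beta t}$ with $\beta>0$, or $\psi(t)=(1-\theta t)^d$ with $d>1$ and $0<\theta\le1$. Let $P_m$ be the iterated negations of a real probability vector $P$ of length $n$.
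\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\beta\le n$, respectively $\theta(d+1)\le n$, then $P_m$ converges to the uniform distribution.
\item Otherwise, if $P$ is not uniform, $P_{2m}$ and $P_{2m+1}$ converge to two distinct distributions, each the negation of the other. They take two or three values, and an intermediate value occurs only on a single level set of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The multipliers are $\beta/n$ and $d\theta/(n-\theta)$, so (i) follows from Theorem~\ref{thm:threshold}. For (ii), it suffices by Theorem~\ref{thm:crisp}(i) to prove that $\sum_m|P_{m+2}-P_m|<\infty$.

For $m\ge2$, the orbit lies in a compact convex subset $\Delta'$ of the open simplex. Put $\alpha=1+1/d$. Let $H$ be the Shannon entropy and $H_\alpha(p)=-d\log\sum_jp_j^\alpha$ the R\'enyi entropy. Define, respectively,
\[
\LL(p,q)=H(p)+H(q)-\beta\,p\cdot q,
\qquad
\LL(p,q)=H_\alpha(p)+H_\alpha(q)+(d+1)\log(1-\theta\,p\cdot q).
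\]
These functions are symmetric and analytic on the product of two open simplices. Let $q^*$ be the negation of $p$, and put $Y_j=q_j/q_j^*$. In the two cases, direct substitution shows that $\LL(p,q^*)-\LL(p,q)$ equals
\[
\sum_jq_j\log Y_j,
\qquad\text{respectively}\qquad
(d+1)\log\frac{(\sum_j\pi_jY_j^\alpha)^{1/\alpha}}{\sum_j\pi_jY_j},
\]
where $\pi$ is the probability vector proportional to $((q_j^*)^\alpha)_j$. Both expressions are non-negative, so $q^*$ maximizes $\LL(p,\cdot)$. For $p,q\in\Delta'$, both are at least $c|q-q^*|^2$. For the first, this is Pinsker's inequality. For the second, strong convexity of $x^\alpha$ on compact subintervals of $(0,\infty)$ gives the lower bound $c\operatorname{Var}_\pi Y$, and
\[
\operatorname{Var}_\pi Y\ge c\operatorname{Var}_{q^*}Y=c\sum_j\frac{(q_j-q_j^*)^2}{q_j^*}.
\]

Write $\LL_m=\LL(P_m,P_{m+1})$ and $e_m=|P_{m+2}-P_m|$, for $m\ge2$. By symmetry, $\LL_{m+1}-\LL_m\ge ce_m^2$. The gradient of $\LL$ along the second simplex vanishes at $(P_m,P_{m+1})$, and its gradient along the first vanishes at $(P_{m+2},P_{m+1})$. Hence $|\nabla\LL(P_m,P_{m+1})|\le Ce_m$.

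Let $\LL_\infty=\lim\LL_m$ and $\delta_m=\LL_\infty-\LL_m$. If some $\delta_m$ vanishes, then $e_m=0$ from that index on. Otherwise, cover the compact limit set of $(P_m,P_{m+1})$, on which $\LL=\LL_\infty$, by finitely many \L ojasiewicz neighborhoods. With constants that may now depend on $P$, we obtain $\varrho\in(0,1)$ such that $\delta_m^\varrho\le Ce_m$ for large $m$. By concavity,
\[
\delta_m^{1-\varrho}-\delta_{m+1}^{1-\varrho}\ge(1-\varrho)\,\delta_m^{-\varrho}(\delta_m-\delta_{m+1})\ge ce_m.
\]
Summing over $m$ completes the proof.
\end{proof}

In the hyperbolic setting, the limiting events are encoded by the four idempotents of $\D$.

\begin{corollary}
Let $\Phi(z)=\varphi_1(z^{(1)})\eone+\varphi_2(z^{(2)})\etwo$, where each $\varphi_\ell$ is strictly regular with multiplier $\lambda_\ell$. A non-constant component $f^{(\ell)}$ of a hyperbolic-valued density $F$ is uniformized if $\lambda_\ell\le1$, and satisfies the conclusions of Theorem~\ref{thm:crisp} if $\lambda_\ell>1$.

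Suppose that $\lambda_1,\lambda_2>1$ and that all level sets of both components have measure zero. Then there are events $E_\ell=\{f^{(\ell)}>\tau^{(\ell)}\}$ such that
\[
\Neg_\Phi^{2m}(F)\to\chi_{E_1}\eone+\chi_{E_2}\etwo\quad\text{in }L^1,
\]
where $\chi_{E_\ell}$ is formed with $\varphi_\ell$. The limit is determined by $\xi=\mathbf 1_{E_1}\eone+\mathbf 1_{E_2}\etwo$, which takes values in $\{0,\eone,\etwo,1\}$, and negation acts on it by $\xi\mapsto1-\xi$.
\end{corollary}

\begin{proof}
The components evolve independently. Apply Theorem~\ref{thm:threshold}, Theorem~\ref{thm:crisp} and Proposition~\ref{prop:cycles} to each of them.
\end{proof}

\begin{remark}
For strictly regular $\varphi$, the negator generated by $\Phi(z)=\varphi(\bar z)$ has a non-uniform fixed point if and only if $\lambda>1$. Indeed, Theorem~\ref{thm:threshold} excludes such points for $\lambda\le1$, while for $\lambda>1$ each $\chi_E\eone+\chi_{E^c}\etwo$ is fixed.
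\end{remark}

We close the section with four examples, written in terms of probability vectors. The first returns to \cite{Source}. The others show that the undecided level can occur and that the hypotheses cannot simply be dropped.

\begin{example}
The generator $(1-t)^d$, with $d>1$, uniformizes all distributions on $n\ge3$ outcomes exactly when $d\le n-1$. The last example of \cite{Source} has $d=5$ and $n=4$, so $\lambda=5/3$. By Theorem~\ref{thm:exact}, every non-uniform component converges to a cycle of period two with at most three values. The same generator uniformizes every distribution as soon as $n\ge6$.
\end{example}

\begin{example}
Let $x_1=\log2$ and $x_3=2\log2$, and let $x_2\in(x_1,x_3)$ solve $xe^x=4\log2$. Then
\[
4\log2\cdot(e^{-x_1},e^{-x_2},e^{-x_3})=(x_3,x_2,x_1).
\]
For $\beta=x_1+x_2+x_3$, the negator generated by $e^{-\beta t}$ therefore exchanges $(x_1,x_2,x_3)/\beta$ and $(x_3,x_2,x_1)/\beta$. The middle outcome remains undecided forever.
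\end{example}

\begin{example}\label{ex:hypotheses}
Strict regularity is needed in Theorem~\ref{thm:crisp}. For $\eta>0$, the M\"obius generator $\psi(t)=(1-t)/(1+\eta t)$ is regular and satisfies $\psi\circ\psi=\mathrm{id}$. Let $P$ have $n\ge4$ distinct positive entries. As $\eta$ increases from $0$ to $\infty$, the sum $\sum_j\psi(p_j)$ decreases from $n-1$ to $0$. When it equals $1$, the distribution $P$ has period two and keeps its $n$ levels. Here $\lambda=(1+\eta)n/((n-1)(n+\eta))$. Strict convexity gives $n\psi(1/n)<1$, that is, $\eta>n(n-2)$, and hence $\lambda>1$.

Concavity of $r$ is needed in Theorem~\ref{thm:threshold}. Let $n=4$ and $\psi(t)=\exp(-(3t)^{10})$. This is a composition of maps with negative Schwarzian derivative, so $S\psi<0$. Also, $\lambda=10(3/4)^{10}<1$. However, $\psi(x)/\psi(\frac12-x)\ge e^6$ for $x\le\frac1{10}$. Thus the permutations of $(x,x,\frac12-x,\frac12-x)$ with $x\le\frac1{10}$ form an invariant set, which is never uniformized.
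\end{example}

\begin{example}
If the components are coupled through different generators, local stability no longer implies uniformization. Let $n=100$ and
\[
\Phi(z)=e^{-1000z^{(2)}}\eone+e^{-5z^{(1)}}\etwo,\qquad z\in[0,1]_\D.
\]
The linearization at the uniform distribution of mass $1$ has eigenvalues $\pm1/\sqrt2$. Suppose that $P$ has mass $1$, that the first entry of $P^{(1)}$ is at least $1/2$, and that its other entries are equal. After one step, the first entry of the second component is less than one tenth of each other entry, so it falls short of them by at least $0.009$. After two steps, the first entry of the first component is at least $e^9>99$ times each other entry. It is therefore again at least $1/2$, and $P$ is never uniformized.
\end{example}

\section{Conclusions}

For strictly regular generators, the long-term behavior of negation is governed by the multiplier at the uniform distribution. This holds on finite frames with at least three outcomes and for bounded densities on general probability spaces. When $\lambda\le1$, an explicit uncertainty measure increases and every distribution is uniformized, also under averaging of the idempotent components.

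When $\lambda>1$, a component-wise negator splits the outcomes of each non-uniform component at a threshold and erases the differences on either side. On the associated crisp densities, negation is involutive and coincides with complementation. Uniformization and involutivity, which arise from different constructions in \cite{Source}, thus occur as two asymptotic regimes within one family of generated negators.

Two questions are left open. If the threshold level has positive mass, we have proved convergence to a cycle only for exponential and power generators on finite frames. For other generators, Theorem~\ref{thm:crisp} gives the limiting partition and an error bound. We have also not described the range $\lambda>1$ for general couplings of the two components, where the one-dimensional cross-ratio argument does not apply.

\end{document}
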